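# Efficient inference in latent factor regression with many factors and weak signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a regression of $Y$ on a latent vector $Z\in\mathbb R^K$ that is observed through $p$ noisy features. Each factor has at least two pure features, but neither these features nor $K$ are known. Bing, Bunea and Wegkamp obtained asymptotically normal estimators of the regression coefficients from $n$ observations. Their main theorem requires the signal strength to satisfy $\lambda_K\gg p\log(p\vee n)/\sqrt n$, which forces $K=o(\sqrt n/\log(p\vee n))$.

We construct a polynomial-time estimator that is asymptotically normal, with a consistently estimated variance, for $K=o(n)$. It needs no condition on $\lambda_K$ and tolerates more nearly pure features. When $\lambda_K\gg\sqrt{p/n}$, its variance is the Cramér–Rao bound of the Gaussian model in which the pure features are known. We also show that our conditions on $K$, on $\lambda_K$ and on the nearly pure features are each necessary for attaining this bound.

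## 1 Introduction

Consider $n$ independent copies of a pair $(X,Y)\in\mathbb R^p\times\mathbb R$ that satisfies
$$Y=Z^\top\beta+\varepsilon,\qquad X=AZ+W.\tag{1}$$
The factor $Z\in\mathbb R^K$, with covariance matrix $\Sigma_Z$, and the errors $\varepsilon,W$ are not observed. The dimension $K$, the loading matrix $A$ and the vector $\beta$ are unknown. We seek confidence intervals for $\theta=v^\top\beta$, for instance for one coordinate of $\beta$.

### 1.1 Regression on factors with pure variables

A feature is *pure* if it equals one factor, up to sign, plus noise. Pure features give the factors a meaning and make $\beta$ identifiable. When their positions are known and $p$ is fixed, likelihood theory goes back to Anderson and Rubin (1956) and Anderson and Amemiya (1988). Bai and Li (2012) treat $p\to\infty$ with $K$ fixed. Bing, Bunea, Ning and Wegkamp (2020) showed how to estimate $K$ and the pure features from data. Their algorithm may also select *quasi-pure* features, whose loadings are within sampling error of being pure.

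Our starting point is the main theorem of Bing, Bunea and Wegkamp (2022), henceforth BBW. Let $\lambda_K$ be the $K$th largest eigenvalue of $A\Sigma_ZA^\top$. Let factor $a$ have $m_a$ pure and $q_a$ quasi-pure features, and put $\varrho^2=\sum_aq_a^2/m_a$. Their theorem, stated for equal $m_a$, gives a normal limit for a plug-in estimator of $\beta_k$ when
$$\lambda_K\gg \frac{p\log(p\vee n)}{\sqrt n},\qquad \varrho^2\log(p\vee n)\to0.\tag{2}$$
Because $\lambda_K\lesssim p/K$, this requires $K\log(p\vee n)=o(\sqrt n)$, and BBW leave $K>\sqrt n$ for future work. Their appendix gives a second estimator, based on the pure features only. It needs no condition on $\lambda_K$, but has the same restrictions on $K$ and $\varrho$.

### 1.2 Our contributions

**Inference with $o(n)$ factors and any signal strength.** Theorem 3 and Proposition 4 give valid confidence intervals when $K+\log p=o(n)$ and $\varrho\to0$. No sparsity is assumed, and $\|\beta\|_2$ and $\lambda_{\max}(\Sigma_Z)$ may be unbounded.

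**Efficiency.** The asymptotic variance is always within a constant factor of the Cramér–Rao bound $V^*$. It equals $(1+o(1))V^*$ when $\lambda_K\gg\sqrt{p/n}$, a requirement weaker than (2) by the factor $\sqrt p\log(p\vee n)$. This covers bounded $\lambda_K$ and unequal noise variances.

**Necessary conditions.** Theorem 2 and Corollary 5 show that $V^*$ can be attained uniformly if and only if $K/n$, $p/(n\lambda_K^2)$ and $\varrho$ all tend to zero.

| | Factors | Signal needed for normality | Quasi-pure features | Attains $V^*$ |
|---|---|---|---|---|
| BBW, main theorem | $o(\sqrt n/\log)$ | $\lambda_K\gg p\log/\sqrt n$ | $\varrho^2\log\to0$ | not in general |
| BBW, second estimator | $o(\sqrt n/\log)$ | none | $\varrho^2\log\to0$ | not in general |
| Theorem 3 | $o(n)$ | none | $\varrho\to0$ | if $\lambda_K\gg\sqrt{p/n}$ |

*Table 1. Here $\log$ stands for $\log(p\vee n)$. Our estimator uses a sequence $\ell\to\infty$. The last row, and the summary above, take $\ell$ to grow slowly enough.*

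Later work treats related targets. Bai and Ng (2023) and Jiang, Uematsu and Yamagata (2025) study principal components and factor-augmented regression with weak factors. Fan, Yan and Zheng (2024, Corollary 3) allow correlated noise and growing $K$, and obtain normal limits for loadings up to a random rotation. In our notation they need $n\gg K^2$ and $\lambda_K\gg K(1\vee p/n)^2$, up to logarithms. Cui and Xu (2026) estimate loadings efficiently in block structured models when $n=o(p^2)$. Koltchinskii, Löffler and Nickl (2020) estimate linear functionals of a Gaussian principal component efficiently when the effective rank is $o(n)$. None of these papers concerns factors identified by unknown pure features.

Several of our ingredients are borrowed. Instrumental variables in factor analysis go back to Madansky (1964) and Hägglund (1982), and split-sample instruments to Angrist and Krueger (1995). We use cross-fitted one-step estimation (Schick, 1986; Chernozhukov et al., 2018), with separate folds for separate nuisance estimates as in Newey and Robins (2018). The proof of Lemma 6 uses a simple form of the fluctuation averaging argument of random matrix theory (see Bloemendal et al., 2014). The scale $\sqrt{p/n}$ is familiar from spiked covariance models (Baik, Ben Arous and Péché, 2005).

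### 1.3 Organization of the paper

Section 2 states the model assumptions and identifies $V^*$. Section 3 defines the estimator, and Section 4 gives the lower and upper bounds. The proofs are in Appendices A–C.

### 1.4 Notation

Put $U=(X^\top,Y)^\top$ and call its last index $y$. Then $U=BZ+N$, where $B$ is $A$ with the row $\beta^\top$ appended and $N=(W^\top,\varepsilon)^\top$. Let
$$\Psi=\mathrm{Cov}(N)=\mathrm{diag}(\tau_1^2,\dots,\tau_p^2,\sigma^2),\qquad\Sigma=\mathrm{Cov}(U),\qquad\Omega=\Sigma_Z^{-1}.$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ the Frobenius inner product. For vectors and square matrices we set $\|x\|_\Sigma=\|\Sigma^{1/2}x\|$ and $\|M\|_\Sigma=\|\Sigma^{1/2}M\Sigma^{1/2}\|_F$.

We write $\mathrm{sym}(G)=(G+G^\top)/2$, $\mathrm{dg}(M)$ for the diagonal of $M$, $\circ$ for the entrywise product and $\mathbf I$ for the identity. For an index set $S$, $G_S$ is $G$ with the rows outside $S$ set to zero. Constants $c,C$, and those in $\lesssim$, depend only on the constants of Section 2.1.

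## 2 Modeling assumptions and the information bound

### 2.1 Modeling assumptions

We keep the structural and distributional assumptions of BBW.

**Assumption 1.**

- (A0) $\|A_{j\cdot}\|_1\le1$ for every $j$.
- (A1) Each set $I_a=\{j:A_{j\cdot}=\pm e_a\}$ has $m_a\ge2$ elements.
- (A2) For a constant $\nu>0$ and all $a$, $[\Sigma_Z]_{aa}>\nu+\max_{b\ne a}|[\Sigma_Z]_{ab}|$. An empty maximum is zero.

**Assumption 2.** The variables $Z,\varepsilon,W_1,\dots,W_p$ are independent and centered. For positive constants $\gamma,C_{\min},C_{\max}$, each of $\Omega^{1/2}Z$, $\varepsilon$ and $W_j$ is $\gamma$-sub-Gaussian, $\Sigma_Z\succeq C_{\min}\mathbf I$, $\Psi\succeq C_{\min}\mathbf I$, and $\max_a[\Sigma_Z]_{aa}\le C_{\max}$.

Let $I=\bigcup_aI_a$ and $\delta=c_\delta\sqrt{\log(p\vee n)/n}$, with $c_\delta$ a sufficiently large constant. The quasi-pure features of factor $a$ are
$$J_a=\{j\notin I:|A_{ja}|\ge1-4\delta/\nu\},\qquad q_a=|J_a|.$$
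By (A0), $A_{j\cdot}$ is within $8\delta/\nu$ of $\pm e_a$ in $\ell_1$ norm for $j\in J_a$. To simplify formulas, we change the signs of features so that $A_{ja}>0$ on $I_a\cup J_a$. The estimator does not use this convention. As in BBW, estimated factors are compared with the true ones after the signed permutation that aligns them.

We use the following property of the algorithm PureVar (Bing, Bunea, Ning and Wegkamp, 2020, Theorem 3; see also BBW, Appendix C). Suppose that Assumption 1 holds, that $\delta$ is below a constant depending on $\nu$ and $C_{\max}$, and that the off-diagonal entries of the input are within $\delta$ of those of $\mathrm{Cov}(X)$. Then PureVar returns $\widehat K=K$ groups, and
$$I_a\subseteq\widehat I_a\subseteq I_a\cup J_a\quad\text{for all }a.\tag{3}$$

### 2.2 The information bound

Let $d_a=(\sum_{j\in I_a}\tau_j^{-2})^{-1}$. Let $\Pi\in\mathbb R^{(p+1)\times K}$ have entries $\Pi_{ja}=d_a\tau_j^{-2}$ for $j\in I_a$, and zeros elsewhere. Define
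$$r=e_y-\Pi\beta,\qquad s^2=\sigma^2+\sum_ad_a\beta_a^2,\qquad\omega=\Omega v.$$
Then $B^\top r=0$ and $\|r\|_\Sigma=s$. For $S\subseteq I$, let $\mathcal M_S$ be the affine space of symmetric matrices $M$ such that
$$\mathrm{dg}(M)=0,\qquad B^\top MB=0,\qquad 2(MB)_{S^c}=r_{S^c}\,\omega^\top.\tag{4}$$
Note that $\mathcal M_S\subseteq\mathcal M_I$. Our benchmark is
$$V^*=\min_{M\in\mathcal M_I}2\|M\|_\Sigma^2.$$

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

*(a) For $M\in\mathcal M_I$, the variable $U^\top MU$ has mean zero, variance $2\|M\|_\Sigma^2$ and fourth moment at most $C\|M\|_\Sigma^4$.*

*(b) $V^*$ is the Cramér–Rao bound for $\theta$ in the Gaussian model in which $K$ and the pure rows of $A$ are known, while the other rows of $B$, the matrix $\Sigma_Z$ and the diagonal of $\Psi$ vary freely.*

*(c) $s^2\,v^\top\Omega v\le V^*\le(1+C/\lambda_K)\,s^2\,v^\top\Omega v$.*

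The proof is in Appendix A.1. Since (A1) gives $\lambda_K\ge2C_{\min}$, we always have $V^*\asymp s^2v^\top\Omega v$.

## 3 Estimation of $v^\top\beta$

Fix integers $\ell=\ell_n\ge2$ tending to infinity. Put the features in a uniformly random order, independent of the data. Split the sample into five equal folds, discarding at most four observations, and write $\mathbb E_f$ for the average over fold $f$.

**(1) Groups and anchors.** Apply PureVar to $\mathbb E_1XX^\top$, and let $\widehat m_a=|\widehat I_a|$. Multiply each feature in $\widehat I_a$ by the sign of its covariance, in fold 1, with the first feature of $\widehat I_a$.

The first $\widehat m_a\wedge\ell$ elements of $\widehat I_a$ form the set $S_a$ of *anchors*, and $S=\bigcup_aS_a$. Let $S_a'$ contain the first $\lfloor|S_a|/2\rfloor$ anchors and $S_a''$ the rest. Let column $a$ of $\Pi'$ and $\Pi''$ be the uniform probability vector on $S_a'$ and $S_a''$, respectively. Put
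$$P=\Pi'^\top U,\qquad Q=\Pi''^\top U.$$
Let $U^\sharp$ be $U$ with $X_j$ replaced by $P_a$ for every $a$ and $j\in S_a$.

**(2) Pilot estimators.** For $f=1,\dots,4$, compute
$$\widehat\Sigma_{Z,f}=\mathbb E_fPQ^\top,\qquad\widehat\Theta_f=\mathbb E_fU^\sharp Q^\top,\qquad\widehat B_f=\widehat\Theta_f\widehat\Sigma_{Z,f}^{-1}.$$

**(3) Estimation of $r$.** Let column $a$ of $\bar\Pi$ be uniform on $\widehat I_a$, and let $\check\beta$ solve $\widehat B_1^\top(e_y-\bar\Pi\check\beta)=0$. Trim from $\widehat I_a$ the $\lfloor\widehat m_a/\ell\rfloor$ indices with the largest values of $|(\widehat B_1v)_j-v_a|$. Let column $a$ of $\widehat\Pi$ be the probability vector on the remaining indices that is proportional to $\widehat\tau_j^{-2}$, where $\widehat\tau_j^2=\mathbb E_1X_j^2-[\widehat\Sigma_{Z,1}]_{aa}$. Put $\widehat r=e_y-\widehat\Pi\check\beta$.

**(4) Choice of a quadratic form.** If $p\le n/\ell$, put $\widehat\Sigma=\mathbb E_1UU^\top$ and $\widehat\omega=\widehat\Sigma_{Z,1}^{-1}v$. Let $\widehat M$ minimize $\|M\|_{\widehat\Sigma}$ subject to (4), with $(\widehat B_1,\widehat r,\widehat\omega)$ in place of $(B,r,\omega)$. This is a least squares problem with linear equality constraints.

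If $p>n/\ell$, put
$$\mu=\ell\sqrt{p/n},\qquad\widehat T=(\widehat\Theta_1)_{\{1,\dots,p\}}+\mu\Pi',\qquad\widehat\alpha=\widehat T(\widehat\Theta_2^\top\widehat T)^{-1}v.$$
Expand the product $(\widehat r^\top U)(\widehat\alpha^\top U)$. Replace $X_j^2$ by $X_jX_{j^+}$ for $j\in S_a$, where $j^+$ is the cyclic successor of $j$ in $S_a$, and delete all other squares. Let $\widehat M$ be the symmetric matrix of the resulting quadratic form.

**(5) One-step correction.** Define
$$\widehat\psi(U)=U^\top\widehat MU-(\widehat B_3P)^\top\widehat M(\widehat B_4Q),$$
$$\widehat\theta_5=v^\top\check\beta+\tfrac12\,\widehat r^\top(\widehat B_3+\widehat B_4)v+\mathbb E_5\widehat\psi,\qquad\widehat V_5=\mathbb E_5\widehat\psi^2.$$

Repeat steps (1)–(5) for the five cyclic shifts of the folds, matching groups through their anchors. Let $\widehat\theta$ and $\widehat V$ be the averages of the five results. If the anchors differ between shifts, or if a step is undefined, return arbitrary values. The probability of this tends to zero.

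## 4 Statistical guarantees

### 4.1 Lower bounds

Take sequences $\epsilon_{1n},\epsilon_{2n},\epsilon_{3n}\ge1/n$. Let $\mathcal C_n$ be the class of Gaussian models with $p\le n^2$ that satisfy Assumptions 1 and 2, with $\gamma=1$, $\nu=C_{\min}=1/2$ and $C_{\max}=2$, and for which
$$K/n\le\epsilon_{1n},\qquad p/(n\lambda_K^2)\le\epsilon_{2n},\qquad\varrho^2\le\epsilon_{3n}.$$
We fix the label and sign of $\beta_1$ by also requiring $A_{1\cdot}=e_1$, and we take $v=e_1$. An estimator $\widehat\beta_1$ is *efficient over $\mathcal C_n$* if $\sqrt{n/V^*}(\widehat\beta_1-\beta_1)\to N(0,1)$ in distribution along every sequence of models in $\mathcal C_n$.

**Theorem 2.** *If one of $\epsilon_{1n},\epsilon_{2n},\epsilon_{3n}$ does not tend to zero, then no estimator is efficient over $\mathcal C_n$.*

The proof is in Appendix A.2.

### 4.2 Assumptions

The upper bound needs two growth conditions.

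**Assumption 3.** $K+\log p=o(n)$.

**Assumption 4.** $\ell\varrho^2\to0$.

For any $\ell\le\log(p\vee n)$, condition (2) implies both assumptions, and it also implies $\ell^2p/(n\lambda_K^2)\to0$.

### 4.3 Asymptotic normality and efficiency

**Theorem 3.** *Let Assumptions 1–4 hold, and let $v\ne0$ be deterministic. Then $\Pr(\widehat K=K)\to1$. There is a matrix $M\in\mathcal M_I$, which may depend on the order of the features but not on the data, such that with $V=2\|M\|_\Sigma^2$,*
$$\widehat\theta-\theta=\frac1n\sum_{t=1}^nU_t^\top MU_t+o_p\big(\sqrt{V/n}\big),\qquad\sqrt{n/V}\,(\widehat\theta-\theta)\xrightarrow{d}N(0,1).$$
*Moreover,*
$$1\le\frac V{V^*}\le1+\frac C{\sqrt\ell}+C\min\Big\{1,\frac{\ell^2p}{n\lambda_K^2}\Big\}.\tag{5}$$
*In particular, $V/V^*\to1$ if $\lambda_K\gg\ell\sqrt{p/n}$.*

**Outline of the proof.** There are three main points, and the details are in Appendices B and C.

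First, the random order makes all anchors truly pure with probability tending to one. So $P$ and $Q$ are two measurements of $Z$ with independent errors. Quasi-pure features then cause bias only through $\widehat r$, and the trimming in step (3) controls this bias without a logarithmic loss.

Second, a row of $\widehat B_f$ has error of order $\sqrt{K/n}$, but each fixed linear functional of $\widehat B_f$ has error of order $n^{-1/2}$ (Lemma 6). Since $\widehat B_3$ and $\widehat B_4$ are independent, the quadratic remainder in step (5) has order $\sqrt K/n$ rather than $K/n$. This is what allows $K=o(n)$.

Third, by the same lemma, $\widehat M$ only has to be consistent, at no particular rate. When $p$ is large, the ridge term $\mu\Pi'$ secures this for every value of $\lambda_K$.

The variance can be estimated under the same conditions.

**Proposition 4.** *Under the conditions of Theorem 3, $\widehat V/V\to1$ in probability. Hence $\sqrt{n/\widehat V}(\widehat\theta-\theta)\xrightarrow{d}N(0,1)$.*

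**Corollary 5.** *An efficient estimator over $\mathcal C_n$ exists if and only if $\epsilon_{1n},\epsilon_{2n},\epsilon_{3n}$ all tend to zero.*

*Proof.* Necessity is Theorem 2. For sufficiency, apply Theorem 3 with $\ell=2\vee\lfloor(\epsilon_{2n}+\epsilon_{3n})^{-1/3}\rfloor$ to the estimated group that contains $X_1$, oriented by $X_1$. ∎

**Remark 1 (comparison of variances).** The leading term in BBW's expansion of their estimator is
$$(\alpha^\top X)\Big(Y-\sum_a\beta_a\bar X_a\Big)+\sum_a\frac{\beta_a\alpha_{(a)}}{m_a-1}\sum_{j\in I_a}(X_j-\bar X_a)^2.$$
Here $\bar X_a$ is the mean over $I_a$, $\alpha=A(A^\top A)^{-1}\Omega e_k$, and $\alpha_{(a)}$ is the common value of $\alpha$ on $I_a$. The matrix of this form lies in $\mathcal M_I$, so its variance is at least $V^*$. When $\lambda_K\to\infty$, that variance is asymptotically
$$\Big(\sigma^2+\sum_a\frac{\beta_a^2}{m_a^2}\sum_{j\in I_a}\tau_j^2\Big)\Omega_{kk}.$$
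In $V^*\sim s^2\Omega_{kk}$, the arithmetic means of the noise variances are replaced by harmonic means.

For bounded $\lambda_K$, the comparison should use the variance of the leading term itself, because the closed form in the arXiv version of BBW omits some covariances. For example, let $K=1$, $p=2$, and let $\beta$ and the variances of $Z,W_1,W_2,\varepsilon$ equal one. The leading term is then $\bar XY-X_1X_2$, with variance $3$, while the closed form gives $5/2$. The discrepancy vanishes as $\lambda_K\to\infty$.

**Remark 2 (scope).** Since we cluster on one fold, our constant $c_\delta$ is a fixed multiple of the one needed by BBW. For unequal group sizes, BBW formulate their quasi-pure condition with $\min_am_a$, and that version is not comparable with Assumption 4. When $\lambda_K\lesssim\sqrt{p/n}$, our intervals are valid and $V\asymp V^*$, but we do not determine the best constant.

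## References

Anderson, T. W. and Amemiya, Y. (1988). The asymptotic normal distribution of estimators in factor analysis under general conditions. *Ann. Statist.* 16, 759–771.

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp.* 5, 111–150.

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econom. Statist.* 13, 225–235.

Bai, J. and Li, K. (2012). Statistical analysis of factor models of high dimension. *Ann. Statist.* 40, 436–465.

Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *J. Econometrics* 235, 1893–1916.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 1643–1697.

Bing, X., Bunea, F., Ning, Y. and Wegkamp, M. (2020). Adaptive estimation in structured factor models with applications to overlapping clustering. *Ann. Statist.* 48, 2055–2081.

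Bing, X., Bunea, F. and Wegkamp, M. (2022). Inference in latent factor regression with clusterable features. *Bernoulli* 28, 997–1020. arXiv:1905.12696.

Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* 19.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68.

Cui, C. and Xu, G. (2026). Statistical analysis of block structured latent variable models. arXiv:2608.10328.

Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Hägglund, G. (1982). Factor analysis by instrumental variables methods. *Psychometrika* 47, 209–222.

Jiang, P., Uematsu, Y. and Yamagata, T. (2025). Bias correction in factor-augmented regression models with weak factors. arXiv:2509.02066.

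Koltchinskii, V., Löffler, M. and Nickl, R. (2020). Efficient estimation of linear functionals of principal components. *Ann. Statist.* 48, 464–490.

Madansky, A. (1964). Instrumental variables in factor analysis. *Psychometrika* 29, 105–113.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* 14, 1139–1151.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A Proofs of Proposition 1 and Theorem 2

Outside Appendix A.2 we rescale $v$ so that $\tilde v=\Omega^{1/2}v$ has norm one. Put $\zeta=\Omega^{1/2}Z$ and $H=B\Sigma_Z^{1/2}$, so that $\Sigma=HH^\top+\Psi$. Assumptions 1 and 2 give
$$\|x\|_\Sigma\asymp\|H^\top x\|+\|x\|,\qquad\|\Sigma^{-1/2}H\|\le1,\qquad\max_{j\le p}\Sigma_{jj}\lesssim1,\qquad s^2\asymp1+\sum_a\beta_a^2/m_a.$$

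"Sub-Gaussian" without a parameter means $C$-sub-Gaussian. For a sub-Gaussian vector $\xi$ and fixed matrices $F,F'$ with $\mathrm{tr}(F'\Psi)=0$,
$$\mathbb E\|F\xi\|^4\lesssim\|F\|_F^4,\qquad\mathbb E(\zeta^\top FN+N^\top F'N)^4\lesssim(\|F\|_F+\|F'\|_F)^4.\tag{6}$$
The first bound follows from Minkowski's inequality. For the second, condition on $N$ in the first term and apply the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) to the other.

### A.1 Proof of Proposition 1

(a) If $M$ is symmetric and $B^\top MB=0$, then $U^\top MU=2\zeta^\top H^\top MN+N^\top MN$ and
$$\|M\|_\Sigma^2=2\|\Psi^{1/2}MH\|_F^2+\|\Psi^{1/2}M\Psi^{1/2}\|_F^2.\tag{7}$$
If also $\mathrm{dg}(M)=0$, the two terms of $U^\top MU$ are centered and uncorrelated. Their variances are twice the two terms of (7). The fourth moment bound follows from (6).

(b) A tangent direction changes the covariance matrix by
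$$\dot\Sigma=2\,\mathrm{sym}(\dot B\Sigma_ZB^\top)+B\dot\Sigma_ZB^\top+\dot\Psi,$$
with $\dot B_I=0$ and $\dot\Psi$ diagonal. Its score is a centered quadratic form in $U$, whose covariance with $U^\top MU$ is
$$\langle M,\dot\Sigma\rangle=2\langle MB\Sigma_Z,\dot B\rangle+\langle B^\top MB,\dot\Sigma_Z\rangle+\langle M,\dot\Psi\rangle.$$
Since $r_{I^c}=e_y$, this equals $v^\top\dot\beta$ in all directions exactly when $M\in\mathcal M_I$. That set is nonempty by (10) below. Projecting such a form onto the span of the scores gives the efficient influence function. The projection is a centered quadratic form with the same covariances, so its matrix lies in $\mathcal M_I$ and attains the minimum.

(c) For $M\in\mathcal M_I$, put $\Upsilon=2MB-r\omega^\top$. This matrix vanishes outside the rows in $I$. Since $B^\top\Upsilon=0$, its rows sum to zero over each $I_a$. The vector $\Psi r$ is constant on each $I_a$, so $r^\top\Psi\Upsilon=0$. By (7),
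$$2\|M\|_\Sigma^2=s^2+\|\Psi^{1/2}\Upsilon\Sigma_Z^{1/2}\|_F^2+2\|\Psi^{1/2}M\Psi^{1/2}\|_F^2.\tag{8}$$
This proves the lower bound.

For the upper bound, take any sets $S_a\subseteq I_a$ with $|S_a|\ge2$, and let $S$ be their union. For a vector $u$ supported on $I$, define the symmetric matrix $\mathcal N(u)$ by
$$U^\top\mathcal N(u)U=\sum_{j\in S}u_jX_j(X_j-X_{j^+})+\sum_{j\in I\setminus S}u_j(X_j-X_{j'})(X_j-X_{j''}).$$
Here $j'$ and $j''$ are the cyclic neighbors of $j$ in its group $I_a$. They are distinct, because $m_a\ge3$ when $I_a\ne S_a$.

We have $2\mathcal N(u)B=\sum_a\sum_{j\in S_a}u_j(e_j-e_{j^+})e_a^\top$, so $\|\mathcal N(u)H\|_F\lesssim\|u\|$. Each entry of $\mathcal N(u)$ involves a bounded number of the $u_j$, and each $u_j$ enters a bounded number of entries, so $\|\mathcal N(u)\|_F\lesssim\|u\|$. Therefore
$$\mathrm{dg}\,\mathcal N(u)=u,\quad B^\top\mathcal N(u)B=0,\quad(\mathcal N(u)B)_{S^c}=0,\quad\|\mathcal N(u)\|_\Sigma\lesssim\|u\|.\tag{9}$$

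Let $\alpha$ satisfy $\alpha_y=0$ and $H^\top\alpha=\tilde v$. By (8) and (9),
$$M(\alpha):=\mathrm{sym}(r\alpha^\top)-\mathcal N(r\circ\alpha)\in\mathcal M_S,\qquad2\|M(\alpha)\|_\Sigma^2\le s^2(1+C\|\alpha\|^2).\tag{10}$$
The vector $\alpha=A(A^\top A)^{-1}\omega$, padded with a zero, has $\|\alpha\|^2\le1/\lambda_K$. ∎

### A.2 Proof of Theorem 2

Pass to a subsequence along which one of the $\epsilon_{in}$ is at least $c_0\in(0,1/9]$. We will construct two priors, each giving $\mathcal C_n$ mass tending to one. Under prior $i$, $\beta_1$ equals a fixed number $\theta_i$, with $\sqrt n(\theta_1-\theta_0)\to h$. Under both priors, $V^*\to V_0$ in probability. Let $\mathsf P_0,\mathsf P_1$ be the resulting laws of the sample.

If $\widehat\beta_1$ were efficient, $\sqrt n(\widehat\beta_1-\theta_0)$ would converge to $N(0,V_0)$ under $\mathsf P_0$ and to $N(h,V_0)$ under $\mathsf P_1$. The data processing inequality and weak lower semicontinuity of the Kullback–Leibler divergence would give
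$$\liminf\mathrm{KL}(\mathsf P_1,\mathsf P_0)\ge h^2/(2V_0).\tag{11}$$
We contradict (11) in each case. Throughout, $\Psi=\mathbf I$ and $\lambda_K\to\infty$, so $V_0$ is given by Proposition 1(c). Bold letters collect the $n$ observations.

**Case 1: $\epsilon_{1n}\ge c_0$.** Take $K=\lfloor c_0n\rfloor$ and $\Sigma_Z=\mathbf I$, with $n$ pure features per factor and no other features. Let $\beta_2,\dots,\beta_K$ be independent $N(0,1/K)$, and let $\theta_0=0$, $\theta_1=n^{-1/2}$. Then $h=V_0=1$.

Revealing $\mathbf Z$ can only increase the divergence. With $\mathbf Z_{-1}$ denoting $\mathbf Z$ without its first column,
$$\mathrm{KL}(\mathsf P_1,\mathsf P_0)\le\frac1{2n}\,\mathbb E\,\mathrm{tr}\big(\mathbf I+\mathbf Z_{-1}\mathbf Z_{-1}^\top/K\big)^{-1}.$$
The smallest singular value of $\mathbf Z_{-1}$ is at least $\sqrt n-\sqrt K-o_p(\sqrt n)$, so it exceeds $\sqrt K$ with probability tending to one. The trace is then at most $n-(K-1)/2$, and it never exceeds $n$. Hence $\limsup\mathrm{KL}\le(1-c_0/2)/2<1/2$.

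**Case 2: $\epsilon_{2n}\ge c_0$.** Take $K=1$, $\Sigma_Z=1$, $p=n^2$ and $A_1=A_2=1$. Let the other loadings be independent $N(0,\vartheta)$, where $\vartheta=c_1/\sqrt{np}$ and $c_1^2=2/c_0$. With probability tending to one they are all below $1/2$ in absolute value, so $\varrho=0$. Also $p/(n\lambda_K^2)\to c_0/2$ in probability. Let $\theta_0=0$ and $\theta_1=n^{-1/2}$, so that $h=V_0=1$.

Fix $t>0$ and reveal an extra variable $Z^\dagger$. It equals $Z$ under prior 0 and $Z-tY/\sqrt n$ under prior 1. The Gaussian vector $(Z^\dagger,X_1-Z^\dagger,X_2-Z^\dagger,Y)$ is standard under prior 0. Under prior 1, up to $O(1/n)$, its covariance changes only in the covariances with $Y$, which become $(1-t,t,t)/\sqrt n$. The divergence between $n$ copies of these vectors therefore tends to $\{(1-t)^2+2t^2\}/2$.

Given these variables, the remaining columns of $\mathbf X$ are independent $N(0,\mathbf I+\vartheta zz^\top)$. Here $z=\mathbf Z^\dagger$ under prior 0 and $z=\mathbf Z^\dagger+t\mathbf Y/\sqrt n$ under prior 1. For centered Gaussian laws with covariances $G_0,G_1\succeq\mathbf I$, the symmetrized divergence is
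$$\tfrac12\mathrm{tr}\{G_0^{-1}(G_1-G_0)G_1^{-1}(G_1-G_0)\}\le\tfrac12\|G_1-G_0\|_F^2.$$
So the expected conditional divergence, under prior 1, is at most
$$\tfrac12p\vartheta^2\,\mathbb E\big[\|\mathbf Z-\mathbf Z^\dagger\|^2(\|\mathbf Z\|+\|\mathbf Z^\dagger\|)^2\big]\to2c_1^2t^2.$$
By the chain rule, $\limsup\mathrm{KL}\le\{(1-t)^2+(2+4c_1^2)t^2\}/2$. This is below $1/2$ for small $t$.

**Case 3: $\epsilon_{3n}\ge c_0$.** Take $K=1$ and $p=n$. Let $X_j=g_j\zeta+W_j$ and $Y=\sqrt n\,\zeta+\varepsilon$, with $\zeta$ standard normal. Under prior 0, all $g_j=1$. Under prior 1,
$$g_j=1+\frac{\pi-\xi_j}{2\sqrt n},\qquad\pi=\frac{c_2}{\sqrt n},\qquad c_2^2=\frac{c_0}2,$$
where $\xi_1=\xi_2=0$ and the other $\xi_j$ are independent Bernoulli$(\pi)$. This is model (1) with $Z=g_1\zeta$, $A_j=g_j/g_1$ and $\beta_1=\sqrt n/g_1$. We have $\varrho^2\le c_2^2+o_p(1)$, $h=-c_2/2$ and $V_0=2$. The right side of (11) is $c_2^2/16$.

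Reveal $\boldsymbol\zeta$ and put $\varsigma=\|\boldsymbol\zeta\|^2/n$. Column $j$ of $\mathbf X$ reduces to one $N(w_j,1)$ observation, where $w_j=0$ under prior 0 and $w_j=\sqrt\varsigma(\pi-\xi_j)/2$ under prior 1. The first two columns contribute $O(1/n)$ to the divergence.

For $j\ge3$, $w_j$ is centered. Let $w_j'$ be an independent copy given $\varsigma$. The divergence for column $j$ is at most the chi-square divergence
$$\mathbb E[e^{w_jw_j'}\mid\varsigma]-1\le\tfrac12\mathbb E[w_j^2\mid\varsigma]^2e^{\varsigma/4}\le\pi^2\varsigma^2e^{\varsigma/4}/32.$$
Summing over $j$ and averaging over $\varsigma$ gives $\limsup\mathrm{KL}\le c_2^2e^{1/4}/32<c_2^2/16$. ∎

## Appendix B Preliminaries

### B.1 Reduction to fixed anchors

Assumptions 1–4 are in force from now on, and $n$ is large. By Bernstein's inequality, the event
$$\mathcal E=\Big\{\max_f\max_{i,j\le p}|\mathbb E_fX_iX_j-\Sigma_{ij}|\le\delta\Big\}$$
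has probability tending to one. On $\mathcal E$, (3) holds in every fold, and the signs in step (1) are correct.

Since each $q_a$ is an integer,
$$\ell\sum_aq_a/m_a\le\ell\varrho^2\to0.\tag{12}$$
The left side bounds the probability that, for some $a$, a member of $J_a$ is among the first $\ell$ elements of $I_a\cup J_a$. We condition on an order for which this does not happen. All bounds below are uniform over such orders.

On $\mathcal E$, every fold then selects the first $m_a\wedge\ell$ elements of $I_a$ as anchors. We may therefore define $P$, $Q$ and $U^\sharp$ with these fixed sets. In particular, $\widehat B_f$ depends only on fold $f$.

### B.2 Notation and standard bounds

Let $\tilde P=\Omega^{1/2}P$ and $\tilde Q=\Omega^{1/2}Q$. They are sub-Gaussian, and $\mathbb E\tilde P\tilde Q^\top=\mathbb E\zeta\tilde Q^\top=\mathbf I$. If, for each $a$, column $a$ of a matrix $\Pi^\dagger$ is a probability vector on $I_a$, then
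$$B^\top\Pi^\dagger=\mathbf I,\qquad\|\Sigma^{1/2}\Pi^\dagger\Omega^{1/2}\|\lesssim1.\tag{13}$$

Put $L=(\mathbf I-B\Pi'^\top)_{S^c}$, so that $LB=0$. The residual $R=U^\sharp-BP=LN$ is independent of $(Z,Q)$. For every $x$,
$$\|L^\top x\|_\Sigma^2\asymp\|L^\top x\|^2=\|x_{S^c}\|^2+\sum_a\frac{(B^\top x_{S^c})_a^2}{|S_a'|}\lesssim\|x\|_\Sigma^2.\tag{14}$$
The last step uses $\|B^\top x\|\lesssim\|x\|_\Sigma$ and $(B^\top x_S)_a^2\le3|S_a'|\,\|x_{S_a}\|^2$. In particular, $\Sigma^{-1/2}R$ is sub-Gaussian.

We use two standard consequences of the net argument (Vershynin, 2018, Chapter 4).

- **(F1)** If $\xi\in\mathbb R^k$ and $\xi'\in\mathbb R^{k'}$ are sub-Gaussian and $k+k'\le n$, then $\|(\mathbb E_f-\mathbb E)\xi\xi'^\top\|=O_p(\sqrt{(k+k')/n})$.
- **(F2)** Let $E$ be a $k\times k'$ matrix such that $x^\top Ex'$ is $\kappa$-sub-Gaussian for all unit vectors $x,x'$. Then $\|E\|\le C\kappa\sqrt{k+k'+t}$ with probability at least $1-2e^{-t}$.

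By (F1), both $\Xi_f:=\mathbb E_f\tilde Q\zeta^\top$ and $\mathbb E_f\tilde Q\tilde P^\top$ equal $\mathbf I+O_p(\sqrt{K/n})$, and $\|\mathbb E_f\tilde Q\tilde Q^\top\|\le C$ with probability tending to one.

### B.3 The pilot estimator

Write $\Delta_f=\widehat B_f-B$ and $D_f=\Sigma^{-1/2}\Delta_f\Sigma_Z^{1/2}$. The rows of $\Delta_f$ in $S$ vanish.

**Lemma 6.** *(a) If $O$ is a fixed matrix with $k=o(n)$ columns and $\|O\|\lesssim1$, then $\|O^\top D_f\|=o_p(1)$.*

*(b) There is an event $\mathcal A_f$, determined by fold $f$, with $\Pr(\mathcal A_f)\to1$, such that for every fixed matrix $G$,*
$$\mathbb E\big[\langle G,D_f\rangle^21_{\mathcal A_f}\big]\lesssim\|G\|_F^2/n.$$

*Proof.* We have $D_f=(\mathbb E_f\Sigma^{-1/2}R\tilde Q^\top)(\mathbb E_f\tilde P\tilde Q^\top)^{-1}$, so (a) follows from (F1).

For (b), let bold letters denote data matrices of fold $f$, and put $\Phi=(5/n)\,\Xi_f^{-1}\tilde{\mathbf Q}^\top$. The event $\|\Phi\|\le C/\sqrt n$ has probability tending to one. We condition on a value of $(\mathbf Z,\mathbf Q)$ in this event.

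The columns $E_a$ of $E=\Phi\mathbf N\Pi'$ are then independent, centered and $C(n|S_a'|)^{-1/2}$-sub-Gaussian. Let
$$\chi=1\{\|E\|\le\sqrt{C_{\min}}/4\},\qquad F=(\mathbf I+E\Omega^{1/2})^{-1}.$$
By (F2), $\Pr(\chi=0)\le2e^{-cn}$. When $\chi=1$, we have $\|F\|\le4/3$. Let $\mathcal A_f$ be the event that $\|\Phi\|\le C/\sqrt n$ and $\chi=1$.

Since $\Sigma_Z^{1/2}\Delta_f^\top=F\Phi\mathbf R$, for any fixed $G$,
$$\langle\Sigma^{1/2}G,D_f\rangle=\mathrm{tr}(F\Phi\mathbf NG_{S^c})-\sum_ag_a^\top FE_a,\tag{15}$$
where $g_a^\top$ is row $a$ of $B^\top G_{S^c}$. Put $h_a=\|g_a\|/|S_a'|^{1/2}$. By (14),
$$\|G_{S^c}\|_F^2+\|h\|^2\lesssim\|\Sigma^{1/2}G\|_F^2.$$
The first term of (15) is linear in noise variables that are independent of $E$. On $\{\chi=1\}$, its second moment is therefore at most $C\|G_{S^c}\|_F^2/n$. It remains to bound the second moment of the other term by $C\|h\|^2/n$.

Define $F_a,\chi_a$ as $F,\chi$ with column $a$ of $E$ set to zero. Define $F_{ab},\chi_{ab}$ with columns $a$ and $b$ set to zero. Then $\chi\le\chi_a\le\chi_{ab}$. Put $o_a=\Omega^{1/2}e_a$. On $\{\chi=1\}$, the Sherman–Morrison formula gives
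$$FE_a=\frac{F_aE_a}{1+o_a^\top F_aE_a},\qquad|o_a^\top F_aE_a|\le\tfrac13.$$
Let $\xi_a=g_a^\top F_aE_a\chi_a$. Since $E_a$ is independent of $F_a\chi_a$,
$$\|\xi_a\|_{L^4}\lesssim h_a/\sqrt n,\qquad\|o_b^\top F_aE_a\chi_a\|_{L^4}\lesssim(n|S_a'|)^{-1/2}\quad\text{for all }b.\tag{16}$$
Consequently,
$$\Big\|\chi\sum_a(g_a^\top FE_a-\xi_a)\Big\|_{L^2}\lesssim\sum_a\frac{h_a}n\le\frac{\sqrt K\,\|h\|}n.$$

For $b\ne a$, let $\xi_{ab}=g_a^\top F_{ab}E_a\chi_{ab}$. Both $\xi_a$ and $\xi_{ab}$ integrate to zero over $E_a$, and $\xi_{ab}$ does not depend on $E_b$. Hence
$$\mathbb E\xi_a\xi_b=\mathbb E(\xi_a-\xi_{ab})(\xi_b-\xi_{ba}).$$
The resolvent identity gives
$$\xi_a-\xi_{ab}=-(g_a^\top F_{ab}E_b\chi_{ab})(o_b^\top F_aE_a\chi_a)-\xi_{ab}(1-\chi_a).$$
The first factor has $L^4$ norm at most $C\|g_a\|/\sqrt n$, and the second is bounded in (16). The last term has $L^2$ norm at most $Ch_ae^{-cn}$. Thus $\|\xi_a-\xi_{ab}\|_{L^2}\lesssim h_a/n$, and
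$$\mathbb E\Big(\sum_a\xi_a\Big)^2\lesssim\frac{\|h\|^2}n+\frac{K\|h\|^2}{n^2}\lesssim\frac{\|h\|^2}n.\qquad∎$$

From now on we set $\widehat B_f=B$ outside $\mathcal A_f$. This changes the estimator with probability tending to zero. Lemma 6(b), applied entry by entry, then gives
$$\mathbb E\|FD_fF'\|_F^2\lesssim\|F\|_F^2\|F'\|_F^2/n\quad\text{for all fixed }F,F'.\tag{17}$$

## Appendix C Proofs of Theorem 3 and Proposition 4

### C.1 Main proof

Lemmas 7 and 8, stated in Appendix C.2, provide a fixed $M\in\mathcal M_S$ that satisfies (5) and
$$\|\widehat r-r\|_\Sigma+\|\widehat M-M\|_\Sigma=o_p(s).$$
The matrix $M$ is the same for all five shifts. Put $\psi(U)=U^\top MU$ and $\tilde M=\Sigma^{1/2}\widehat M\Sigma^{1/2}$, so that $\|\tilde M\|_F=O_p(s)$. Let $\mathbb E_U$ integrate over a new observation $U$ only. Then
$$\widehat\theta_5-\theta=\mathbb E_5\psi+\mathrm{Rem}_1+\mathrm{Rem}_2+\mathrm{Rem}_3,$$
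where
$$\begin{aligned}\mathrm{Rem}_1&=v^\top\check\beta+\widehat r^\top Bv-\theta,\\ \mathrm{Rem}_2&=\tfrac12\widehat r^\top(\Delta_3+\Delta_4)v+\mathbb E_U\widehat\psi,\\ \mathrm{Rem}_3&=(\mathbb E_5-\mathbb E_U)(\widehat\psi-\psi).\end{aligned}$$
Lemma 7(b) gives $\mathrm{Rem}_1=o_p(s/\sqrt n)$.

**Step 1: the term $\mathrm{Rem}_2$.** Since $\mathrm{dg}(\widehat M)=0$ and $\mathbb EPQ^\top=\Sigma_Z$,
$$\mathbb E_U\widehat\psi=-\langle\widehat MB\Sigma_Z,\Delta_3+\Delta_4\rangle-\langle\tilde MD_4,D_3\rangle.$$
By (4), $\frac12rv^\top-MB\Sigma_Z$ is supported on the rows in $S$, where $\Delta_3$ and $\Delta_4$ vanish. Therefore
$$\mathrm{Rem}_2=\langle G,D_3+D_4\rangle-\langle\tilde MD_4,D_3\rangle,\qquad G=\Sigma^{1/2}\big\{\tfrac12(\widehat r-r)\tilde v^\top-(\widehat M-M)H\big\}.$$
The matrix $G$ depends only on folds 1 and 2, and $\|G\|_F=o_p(s)$. By Lemma 6(b), the first term is $o_p(s/\sqrt n)$. Given folds 1 and 2, Lemma 6(b) for fold 3 and (17) for fold 4 bound the second moment of the other term by $CK\|\tilde M\|_F^2/n^2$. As $K=o(n)$, we get $\mathrm{Rem}_2=o_p(s/\sqrt n)$.

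**Step 2: the term $\mathrm{Rem}_3$.** Put $M_0=\widehat M-M$ and $\tilde H=\Sigma^{-1/2}H$. Since $B^\top MB=0$, we can write $\widehat\psi-\psi=\phi_1-\phi_2$, with
$$\begin{aligned}\phi_1&=U^\top M_0U-(BP)^\top M_0(BQ),\\ \phi_2&=(D_3\tilde P)^\top\tilde M\tilde H\tilde Q+(\tilde H\tilde P)^\top\tilde MD_4\tilde Q+(D_3\tilde P)^\top\tilde MD_4\tilde Q.\end{aligned}$$
Each of $U$, $BP$ and $BQ$ has the form $H\zeta+FN$ with $\|\Sigma^{-1/2}F\|\lesssim1$. In $\phi_1$ the terms quadratic in $\zeta$ cancel, and $\mathbb E_U\phi_1=0$. So (6) gives $\mathbb E_U\phi_1^2\lesssim\|M_0\|_\Sigma^2=o_p(s^2)$.

For $\phi_2$, first integrate over folds 3 and 4 with $U$ fixed. By (17), the second moment is at most a constant times
$$\frac{\|\tilde P\|^2\|\tilde M\tilde H\tilde Q\|^2+\|\tilde Q\|^2\|\tilde M\tilde H\tilde P\|^2}n+\frac{\|\tilde P\|^2\|\tilde Q\|^2\|\tilde M\|_F^2}{n^2}.$$
By the Cauchy–Schwarz inequality and (6), its integral over $U$ is $O(\|\tilde M\|_F^2K/n)$. We conclude that
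$$\mathbb E_U(\widehat\psi-\psi)^2=o_p(s^2).\tag{18}$$
Chebyshev's inequality, given folds 1–4, now yields $\mathrm{Rem}_3=o_p(s/\sqrt n)$.

**Step 3: conclusion.** Recall that $V\asymp s^2$. Averaging over the five shifts gives the expansion in Theorem 3. By Proposition 1(a), $\mathbb E\psi=0$, $\mathbb E\psi^2=V$ and $\mathbb E\psi^4\lesssim V^2$. Lyapunov's theorem gives the normal limit.

The same moment bound gives $\mathbb E_5\psi^2/V\to1$ in probability, while (18) gives $\mathbb E_5(\widehat\psi-\psi)^2=o_p(V)$. So $\widehat V_5/V\to1$ in probability, and likewise for the other shifts. This proves Proposition 4. ∎

### C.2 Lemmas used in the main proof

**Lemma 7.** *(a) $\|\widehat r-r\|_\Sigma=o_p(s)$.*

*(b) $v^\top\check\beta+\widehat r^\top Bv-\theta=O_p\big(s\sqrt{\ell\varrho^2/n}\big)$.*

**Lemma 8.** *There is a matrix $M\in\mathcal M_S$, not depending on the data, such that $\|\widehat M-M\|_\Sigma=o_p(s)$ and $V=2\|M\|_\Sigma^2$ satisfies (5).*

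### C.3 Proof of Lemma 7

We work on $\mathcal E$. Expectations are taken only of variables that do not involve the sets $\widehat I_a$, so the dependence between these sets and $\widehat B_1$ is harmless.

**The estimator $\check\beta$.** Let column $a$ of $\Pi^0$ be uniform on $I_a$. Put $r^0=e_y-\Pi^0\beta$, so that $B^\top r^0=0$ and $\|r^0\|_\Sigma\lesssim s$. We have
$$(\bar\Pi-\Pi^0)e_a=\widehat m_a^{-1}\sum_{j\in\widehat I_a\setminus I_a}(e_j-\Pi^0e_a).$$
Hence $\|\Sigma_Z^{1/2}\widehat B_1^\top(\bar\Pi-\Pi^0)e_a\|$ is at most
$$\kappa_a:=m_a^{-1}\sum_{j\in J_a}\big\|(H^\top+D_1^\top\Sigma^{1/2})(e_j-\Pi^0e_a)\big\|.$$
For $j\in J_a$ we have $\|H^\top(e_j-\Pi^0e_a)\|\lesssim\delta$. With (17), this gives $\mathbb E\kappa_a\lesssim(q_a/m_a)(\delta+\sqrt{K/n})$. By (12) and the bound $\sum_a|\beta_a|q_a/m_a\lesssim\varrho s$,
$$\sum_a\kappa_a=o_p(1),\qquad\sum_a|\beta_a|\kappa_a=o_p(s).$$
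The equation defining $\check\beta$ can be written as
$$\big[\Sigma_Z^{1/2}\widehat B_1^\top\bar\Pi\,\Omega^{1/2}\big]\,\Sigma_Z^{1/2}(\check\beta-\beta)=\Sigma_Z^{1/2}\widehat B_1^\top(e_y-\bar\Pi\beta).$$
The matrix in brackets is $\mathbf I+D_1^\top\Sigma^{1/2}\Pi^0\Omega^{1/2}+o_p(1)$, which is $\mathbf I+o_p(1)$ by (13) and Lemma 6(a). The right side is $D_1^\top\Sigma^{1/2}r^0+o_p(s)$, which is $o_p(s)$ by (17). Thus
$$\|\Sigma_Z^{1/2}(\check\beta-\beta)\|=o_p(s),\qquad\sum_a\check\beta_a^2/m_a=O_p(s^2).\tag{19}$$

**Part (a).** On $\mathcal E$, $|\widehat\tau_j^2-\tau_j^2|\lesssim\delta$ for $j\in I_a\cup J_a$. The support of $\widehat\Pi e_a$ differs from $I_a$ in at most $q_a+\widehat m_a/\ell=o(m_a)$ indices, uniformly in $a$. Therefore
$$\widehat\Pi_{ja}\lesssim\frac1{m_a},\qquad\max_a\,m_a\|(\widehat\Pi-\Pi)e_a\|^2=o(1),\qquad\|H^\top(\widehat\Pi-\Pi)e_a\|\lesssim\frac{\delta q_a}{m_a}.$$
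The columns of $\widehat\Pi-\Pi$ have disjoint supports. So (19) gives $\|(\widehat\Pi-\Pi)\check\beta\|=o_p(s)$, and with the Cauchy–Schwarz inequality it gives $\|H^\top(\widehat\Pi-\Pi)\check\beta\|=O_p(\delta\varrho s)$. Also $\|\Pi(\check\beta-\beta)\|_\Sigma=o_p(s)$, by (13) and (19). These bounds prove (a).

**Part (b).** The quantity to be bounded equals
$$-\sum_a\check\beta_a\sum_{j\in J_a}\widehat\Pi_{ja}\{(Bv)_j-v_a\}.\tag{20}$$
Put $\eta_j=|(\Delta_1v)_j|$ and $\bar\eta_a^2=m_a^{-1}\sum_{i\in I_a}\eta_i^2$. By (17), $\mathbb E\eta_j^2\lesssim1/n$ for $j\le p$.

Suppose $q_a\ge1$. By (12), at least $\lfloor m_a/\ell\rfloor-q_a\ge m_a/(2\ell)$ of the trimmed indices are pure. The trimming statistic of a pure index $i$ equals $\eta_i$. So every retained index $j$ satisfies $|(\widehat B_1v)_j-v_a|\le\sqrt{2\ell}\,\bar\eta_a$, and hence
$$|(Bv)_j-v_a|\le\eta_j+\sqrt{2\ell}\,\bar\eta_a.$$
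Let $t_a=\sum_{j\in J_a}(\eta_j+\sqrt{2\ell}\,\bar\eta_a)$, so that $\mathbb Et_a^2\lesssim\ell q_a^2/n$. The absolute value of (20) is at most
$$C\Big(\sum_a\check\beta_a^2/m_a\Big)^{1/2}\Big(\sum_at_a^2/m_a\Big)^{1/2}=O_p\big(s\sqrt{\ell\varrho^2/n}\big).\qquad∎$$

### C.4 Proof of Lemma 8 when $p\le n/\ell$

Let $M$ minimize $\|\cdot\|_\Sigma$ over $\mathcal M_S$. Then $V\ge V^*$.

**Step 1: $V\le(1+C/\sqrt\ell)V^*$.** Let $M^*\in\mathcal M_I$ attain $V^*$, and put $\Upsilon=2M^*B-r\omega^\top$. Let $\Upsilon_1$ be the restriction of $\Upsilon$ to the groups with $m_a>\ell$. These are exactly the groups with $S_a\ne I_a$. As in Appendix A.1, $B^\top\Upsilon_1=0$ and $r^\top\Psi\Upsilon_1=0$. By (8), $\|\Upsilon_1\|_F^2\lesssim V^*$. Define
$$\Lambda=\Psi^{-1}B(B^\top\Psi^{-1}B)^{-1},\qquad M'=M^*-\mathrm{sym}(\Upsilon_1\Lambda^\top).$$
Then $2M'B=r\omega^\top+\Upsilon-\Upsilon_1$. So $M'$ satisfies the last two constraints in (4), and $B^\top M'\Psi\Upsilon_1=0$.

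The columns of $\Sigma\Lambda$ lie in the range of $B$, and $\Sigma\Upsilon_1=\Psi\Upsilon_1$. It follows that $\mathrm{tr}(\Lambda^\top\Sigma M'\Sigma\Upsilon_1)=0$. Thus $M'$ and $M^*-M'$ are orthogonal in the inner product of $\|\cdot\|_\Sigma$, and $\|M'\|_\Sigma\le\|M^*\|_\Sigma$.

We have $\|\Psi\Lambda\|\lesssim1$, and the rows of $\Psi\Lambda$ in $I_a$ coincide. Hence $\|\Lambda_{j\cdot}\|^2\lesssim1/m_a$ for $j\in I_a$. So $u=\mathrm{dg}(M')$ is supported on $I$ and has $\|u\|^2\lesssim V^*/\ell$. By (9), $M'-\mathcal N(u)$ lies in $\mathcal M_S$ and has norm at most $(1+C/\sqrt\ell)\|M^*\|_\Sigma$. This proves (5), and shows that $\|M\|_\Sigma\lesssim s$.

**Step 2: the true and estimated constraints are close.** Since $p=o(n)$, Lemma 6(a), Lemma 7(a) and (F1) give
$$\|D_1\|+\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-\mathbf I\|=o_p(1),\qquad\|\Sigma^{1/2}(\widehat r\widehat\omega^\top-r\omega^\top)\Sigma_Z^{1/2}\|_F=o_p(s).\tag{21}$$
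Let $(B_-,G_-)$ and $(B_+,G_+)$ be the pairs $(B,r\omega^\top)$ and $(\widehat B_1,\widehat r\widehat\omega^\top)$, in either order. Suppose that $M_-$ satisfies (4) for the first pair. Put $L_+=(\mathbf I-B_+\Pi'^\top)_{S^c}$ and
$$M_+=M_--\mathrm{sym}\big(\Pi'B_+^\top M_-B_+\Pi''^\top\big)+\mathrm{sym}\big(L_+^\top(G_+-2M_-B_+)\Pi''^\top\big).$$
Both corrections have the form $\mathrm{sym}(F\Pi''^\top)$ with $F$ vanishing on the rows in $\bigcup_aS_a''$. So $\mathrm{dg}(M_+)=0$. We also have
$$\Pi'^\top B_+=\Pi''^\top B_+=\mathbf I,\qquad L_+B_+=0,\qquad(L_+^\top x)_{S^c}=x_{S^c}.$$
These identities show that $M_+$ satisfies (4) for the second pair.

To bound the corrections, note that $B_-^\top M_-B_-=0$ and that $L_+^\top$ annihilates vectors supported on $S$. The latter gives
$$L_+^\top(G_+-2M_-B_+)=L_+^\top\{G_+-G_--2M_-(B_+-B_-)\}.$$
By (13) and (14), $\|\Sigma^{1/2}L_+^\top\Sigma^{-1/2}\|\lesssim1+\|D_1\|$. Using (13) and (21), we obtain, uniformly in $M_-$,
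$$\|M_+-M_-\|_\Sigma\le o_p(1)\,(\|M_-\|_\Sigma+s).\tag{22}$$

**Step 3: consistency.** Apply (22) with $M_-=M$. The program in step (4) is then feasible, and (21) gives $\|\widehat M\|_\Sigma\le\|M\|_\Sigma+o_p(s)$. Next apply (22) with $M_-=\widehat M$. This gives $M_+\in\mathcal M_S$ with $\|M_+-\widehat M\|_\Sigma=o_p(s)$. Since $M$ has minimal norm in the affine space $\mathcal M_S$,
$$\|M_+-M\|_\Sigma^2=\|M_+\|_\Sigma^2-\|M\|_\Sigma^2=o_p(s^2).\qquad∎$$

### C.5 Proof of Lemma 8 when $p>n/\ell$

Here $\mu\ge\sqrt\ell$. Let $H_0$ be $H$ with row $y$ set to zero, and put $\tilde\Pi=\Pi'\Omega^{1/2}$, so that $H_0^\top\tilde\Pi=\mathbf I$. Define
$$T_0=H_0+\mu\tilde\Pi,\qquad G=H_0^\top T_0=H_0^\top H_0+\mu\mathbf I,\qquad\alpha=T_0G^{-1}\tilde v.$$
Then $\alpha_y=0$ and $H^\top\alpha=\tilde v$. Since $\|H_0G^{-1}\|\le\mu^{-1/2}$,
$$\|\alpha_{S^c}\|\le\mu^{-1/2},\qquad\|\alpha\|\le\|T_0G^{-1}\|\le\mu^{-1/2}+\frac{C\mu}{\lambda_K+\mu}.\tag{23}$$
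Take $M=M(\alpha)\in\mathcal M_S$. Then (10), (23) and $V^*\ge s^2$ give (5).

**Step 1: consistency of $\widehat\alpha$.** Let $N^\sharp$ be $U^\sharp-BZ$ with coordinate $y$ set to zero. It is independent of $(Z,Q)$, and it is sub-Gaussian because $|S_a|\le3|S_a'|$. Put $T_1=\widehat T\Omega^{1/2}\Xi_1^{-\top}$. Then
$$T_1-T_0=(\mathbb E_1N^\sharp\tilde Q^\top)\Xi_1^{-\top}+\mu\tilde\Pi(\Xi_1^{-\top}-\mathbf I).$$
Applying (F2) conditionally on $\mathbf Q$ gives
$$\|T_1-T_0\|=O_p\big(\sqrt{p/n}+\mu\sqrt{K/n}\big)=o_p(\mu).$$
The vector $G^{-1/2}H_0^\top N^\sharp\in\mathbb R^K$ is sub-Gaussian, and $G\succeq\mu\mathbf I$. So (F1) and $H_0^\top\tilde\Pi=\mathbf I$ show that
$$\mathcal R:=G^{-1/2}H_0^\top(T_1-T_0)G^{-1/2}\quad\text{has}\quad\|\mathcal R\|=O_p(\sqrt{K/n}).$$
Let
$$T_2=T_1(H_0^\top T_1)^{-1}=T_1G^{-1/2}(\mathbf I+\mathcal R)^{-1}G^{-1/2},$$
so that $H^\top T_2=\mathbf I$. Since $\|T_0G^{-1/2}\|\lesssim\sqrt\mu$, with probability tending to one,
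$$\|T_2-T_0G^{-1}\|\lesssim\|T_1-T_0\|/\mu+\|\mathcal R\|=o_p(1).$$

The vector $\widehat\alpha$ does not change when $\widehat T$ is multiplied on the right by an invertible matrix. Hence
$$\widehat\alpha=T_2\big\{\mathbb E_2\,\tilde Q(\zeta+T_2^\top N^\sharp)^\top\big\}^{-1}\tilde v.$$
Given fold 1, (F1) shows that the matrix in braces is $\mathbf I+o_p(1)$. So $\|\widehat\alpha-\alpha\|$ and $\|H^\top(\widehat\alpha-\alpha)\|$ are both $o_p(1)$, which means that $\|\widehat\alpha-\alpha\|_\Sigma=o_p(1)$.

**Step 2: consistency of $\widehat M$.** Put $u=r\circ\alpha$ and $\widehat u=\widehat r\circ\widehat\alpha$. Both vanish at the index $y$. By construction,
$$\widehat M-M=\mathrm{sym}(\widehat r\widehat\alpha^\top-r\alpha^\top)-\mathcal N(\widehat u_S-u_S)+\mathcal N(u_{S^c})-\mathrm{diag}(\widehat u_{S^c}).$$
The first term is $o_p(s)$ in $\|\cdot\|_\Sigma$, by Step 1 and Lemma 7(a). The same two results, the Cauchy–Schwarz inequality and (23) give
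$$\|\widehat u-u\|_1=o_p(s),\qquad\|u_{S^c}\|_1\lesssim s/\sqrt\mu=o(s).$$
So the two middle terms are $o_p(s)$ by (9). Finally,
$$\|\mathrm{diag}(\widehat u_{S^c})\|_\Sigma\le\|\widehat u_{S^c}\|_1\max_{j\le p}\Sigma_{jj}=o_p(s).\qquad∎$$
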